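# The Minimax Regret of Matroid Semi-Bandits for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the dependence between rewards can lower the gap-free regret of *matroid semi-bandits*. For every matroid on $n$ arms and every covariance matrix $\Sigma$, the minimax regret over independent sets is $\Gamma\sqrt T$ for large $T$, up to factors polylogarithmic in $n$. Here $\Gamma$ is the value of an explicit *experimental design* problem. For bases, the same holds up to an additive term of at most $m\sqrt T$, where $m$ is the rank. The lower bound holds on the given matroid and against all adaptive agents. It follows that *independence is the least favorable structure*, and that the exploitable structure is correlation between arms that can be played together. Finally, we give an efficient algorithm with regret $\tilde{\mathcal O}((m+\sqrt{nk})\sqrt T)$, instead of $\sqrt{nmT}$, on every matroid when $\Sigma$ is close to rank $k$.

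## 1. Introduction

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a set of at most $m$ out of $n$ arms. It observes the reward of each chosen arm and collects their sum. Rewards drawn in the same round may depend on each other. Perrault et al. (2019) ask two questions about this *structure of uncertainty*: 1° how much regret does it save, and 2° can an efficient algorithm obtain the saving?

They study matroids (Kveton et al., 2014), for which they approximate the algorithms of Combes et al. (2015) and Degenne & Perchet (2016) in polynomial time. Under an assumption modeled on independence, they state the gap-free bound $\mathcal O(\sqrt{n\log^2(m)\,T\log T})$. However, their confidence regions have squared radius $\log t+m$, so this bound concerns horizons with $\log T\gtrsim m$. At such horizons it is no smaller than the rate $\sqrt{nmT}$, which holds for arbitrary bounded rewards (Audibert et al., 2014). This leaves open which structures lower the minimax rate on a matroid, and by how much.

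**Our contributions.** We answer the first question for each matroid and each covariance matrix.

- We define a design value $\Gamma$ and attain regret $\mathcal O(\Gamma\sqrt{T\log n})$, up to a lower-order term (Theorem 1).
- Our main result is the matching lower bound (Theorem 2). Both the matroid and the covariance are given, and only the means are chosen adversarially.
- For fixed variances, $\Gamma$ is largest under independence. Correlation can reduce it from $\sqrt{nm}$ to order $m$.
- On the second question, we give an efficient algorithm that exploits approximate low rank (Theorem 3). For constant rank and $m\le\sqrt n$, it gains a factor $\sqrt m$ over the worst-case rate, up to logarithms.

**Related work.** Perrault et al. (2020), Zhou et al. (2024) and Kim et al. (2025) give covariance-dependent bounds. The last two obtain the asymptotic gap-free rate
$$\Big(T\sum_i\max_{A\ni i}\sum_{j\in A}\Sigma_{ij}^+\Big)^{1/2},$$
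up to powers of $\log T$. This expression grows with positive correlation, and the accompanying lower bound does not apply to each action set. Efficient algorithms that do not exploit correlation are given by Cuvelier et al. (2021) and Chen & Honda (2026).

The closest algorithm to ours is that of Wagenmaker et al. (2021), who plan in phases by experimental design under independent noise. Our min–max design rule is also related to that of Foster et al. (2021). Design values need not be lower bounds for adaptive agents: Maiti et al. (2026) show a polynomial gap for identification in linear bandits. Verma & Hanawal (2021) use control variates with known means in bandits. Our control variates are other arms, whose means are unknown and which cost regret to play.

## 2. Background

Let $\mathbf e_A$ be the incidence vector of $A\subset[n]$, and write $\nu(A)\triangleq\mathbf e_A^\top\nu$. We assume $n,T\ge2$. The letters $c$ and $C$ denote positive universal constants.

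### 2.1 Matroid Semi-Bandits

Fix a loopless matroid on $[n]$ of rank $m$, with independent sets $\mathcal I$ and bases $\mathcal B$. The action set $\mathcal A$ is either $\mathcal I$ or $\mathcal B$. Define
$$P\triangleq\operatorname{conv}\{\mathbf e_A:A\in\mathcal A\},\qquad h(\nu)\triangleq\max_{A\in\mathcal A}\nu(A).$$

The reward vectors $X_t$ are i.i.d. with unknown mean $\mu\in[-1,1]^n$. They satisfy
$$\mathbb E\,e^{\lambda^\top(X_t-\mu)}\le e^{\lambda^\top\Sigma\lambda/2}\qquad\forall\lambda\in\mathbb R^n,$$
for a known matrix $\Sigma\succ0$ with $\Sigma_{ii}\le1$. The case $\Sigma=I$ is the multivariate sub-Gaussian class of Perrault et al. (2019).

At round $t$, the agent plays $A_t\in\mathcal A$ and observes $(X_{t,i})_{i\in A_t}$. Its regret is $R_T\triangleq\mathbb E\sum_{t\le T}\Delta(A_t)$, where $\Delta(A)\triangleq h(\mu)-\mu(A)$. We write $R_T^\star$ for the minimax regret given $\mathcal A$ and $\Sigma$.

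### 2.2 Designs

The *information matrix* $M_A$ of an action is the inverse of the principal submatrix $\Sigma_A$, padded with zeros. By Cauchy–Schwarz,
$$(\lambda^\top u)^2\le(\lambda^\top\Sigma\lambda)\,(u^\top M_Au)\qquad\text{whenever }\lambda\text{ is supported on }A.\tag{1}$$

A *design* $D$ is a distribution on $\mathcal A$. It has marginals $y(D)\triangleq\mathbb E_{A\sim D}\,\mathbf e_A$ and information matrix $M_D\triangleq\mathbb E_{A\sim D}M_A$. The standard error of arm $i$ is
$$\sigma_i(D)\triangleq\Big(\min_{u:\,u_i=1}u^\top M_Du\Big)^{-1/2}.$$
This equals $\sqrt{(M_D^{-1})_{ii}}$ when all marginals are positive, and it is infinite exactly when $y_i(D)=0$. The minimum is concave and upper semicontinuous in $D$, so $\sigma_i$ is convex and lower semicontinuous. By (1),
$$\sigma_i(D)^2\le\Sigma_{ii}/y_i(D).\tag{2}$$

**Definition 1.** With the convention $0\cdot\infty=0$, let
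$$\Gamma\triangleq\sup_{x\in P}\ \min_{D:\,y(D)=x}\ \sum_i x_i\,\sigma_i(D),\qquad\qquad\Gamma_0\triangleq\max_{A\in\mathcal A}\sum_{i\in A}\sqrt{\Sigma_{ii}}.$$

In this game, the environment dictates how often each arm is played, and the agent decides which arms are played together. Taking $x=\mathbf e_A$ shows that $\Gamma_0\le\Gamma$. Also $\Gamma_0\le m$, and $\Gamma\le\sqrt{nm}$ by (2).

## 3. The Minimax Regret

### 3.1 A Generic Algorithm

> **Algorithm 1** Generic design-based algorithm.
>
> Set $\nu_1=0$. In phase $\ell=1,2,\dots$, with $T_\ell=2^\ell$:
> 1. From $\nu_\ell$, choose a design $D_\ell$ supported on at most $2n^2$ actions.
> 2. Play each $A$ exactly $\lceil T_\ell D_\ell(A)\rceil$ times. For each arm, also play one action containing it.
> 3. Set $\nu_{\ell+1}=\big(\sum_tM_{A_t}\big)^{-1}\sum_tM_{A_t}X_t$, summing over this phase only.

Step 3 uses only observed rewards. Let $\delta_\ell\triangleq\nu_\ell-\mu$ be the estimation error.

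**Lemma 1.** *Suppose that, in every phase begun by round $T$ and for both signs,*
$$\mathbb E\big[h(\nu_\ell\pm4\delta_{\ell+1})\,\big|\,\nu_\ell,D_\ell\big]\le\nu_\ell^\top y(D_\ell)+G/\sqrt{T_\ell}.\tag{3}$$
*Then $R_T\le C\,(G\sqrt T+mn^2\log T)$.*

Let $\iota(x)\triangleq x\sqrt{2\log(1/x)}$, which is concave on $[0,1]$. We choose $D_\ell$ to minimize
$$\max_{x\in P}\Big\{\nu_\ell^\top x+\frac4{\sqrt{T_\ell}}\sum_i\sigma_i(D)\,\iota(x_i)\Big\}-\nu_\ell^\top y(D).\tag{4}$$
This objective depends only on $(y(D),M_D)$, so Carathéodory's theorem gives the required support size.

**Theorem 1.** *With the designs (4), Algorithm 1 satisfies*
$$R_T\le C\big(\Gamma\sqrt{T\log n}+mn^2\log T\big).$$

Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.2 A Matching Lower Bound

**Theorem 2.** *For every matroid and every $\Sigma$, and already for Gaussian rewards with covariance $\Sigma$,*
$$\liminf_{T\to\infty}\frac{R_T^\star}{\sqrt T}\ge\frac{c\,\Gamma}{\log^{14}n}\quad\text{if }\mathcal A=\mathcal I,\qquad\qquad\liminf_{T\to\infty}\frac{R_T^\star}{\sqrt T}+\Gamma_0\ge\frac{c\,\Gamma}{\log^{14}n}\quad\text{if }\mathcal A=\mathcal B.$$

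Thus $\Gamma$ determines the minimax regret over independent sets. It also does so over bases whenever $\Gamma$ exceeds $\Gamma_0\le m$ by a polylogarithmic factor. The term $\Gamma_0$ cannot be dropped, since a matroid with a single basis has no regret.

The proof is in Appendix B. The usual argument raises the mean of one arm at a time. It fails here, because an agent can detect such a change cheaply by playing correlated arms together. We proceed in three steps.

1. Optimality of a design provides, for each arm, a perturbation of the whole mean vector that raises this arm. On a suitable face of $P$, no cheap action is informative about many of these perturbations.
2. The perturbations may interfere with each other. We project them onto one band of their spectrum and subsample them. This removes the interference and preserves the information bound for all actions at once.
3. We activate a sparse random subset of the remaining perturbations. Matroid exchange turns the raised arms that the agent misses into regret.

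### 3.3 Which Structure Helps

**Corollary 1.** *For a given matroid and given variances, $\Gamma$ is maximized by diagonal $\Sigma$, where it equals $\max_{x\in P}\sum_i\sqrt{x_i\Sigma_{ii}}$.*

Indeed, (2) is an equality for diagonal $\Sigma$. The next example shows that the benefit of correlation depends on how it is placed in the matroid.

**Example 1.** Split the arms into $m$ equal parts, with $m$ even, and let each action take one arm per part. Let $\Sigma$ be block diagonal, with blocks $(1-\eta^2)\mathbf 1\mathbf 1^\top+\eta^2I$.

If each block is a single part, correlated arms are never played together, and $\Gamma=\sqrt{nm}$.

If each block is a union of two parts, then $\Gamma\asymp m+\eta\sqrt{nm}$. To see this, given $x$, let $D$ draw the parts independently. Fix $u$ with $u_i=1$, and let $a$ be the $x$-average of $u$ over the other part in the block of $i$. By (1) and Jensen's inequality,
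$$u^\top M_Du\ge\max\{a^2,\ x_i(1-a)^2/(2\eta^2)\}.$$
Hence $\sigma_i(D)\le1+\eta\sqrt{2/x_i}$, which gives the upper bound. The lower bound follows from $\Gamma\ge\Gamma_0$ and $\Sigma\succeq\eta^2I$.

**Remark 1.** For Gaussian rewards and a known horizon, $\Sigma$ need not be known. Observe each arm and each jointly playable pair $\lceil T^{1/3}\rceil$ times. With probability $1-o(1/T)$, the halved empirical information matrices lie between $M_A/4$ and $M_A$ for all $A$. Running Algorithm 1 with them at most doubles our bound on $\limsup R_T/\sqrt T$.

## 4. An Efficient Algorithm

Problem (4) is convex but has one variable per action. We now give designs computable from an independence oracle in time polynomial in $n$, $\log T_\ell$ and the bit length of the data.

For $Z\subset[n]$, let $v(i\mid Z)\triangleq\Sigma_{ii}-\Sigma_{iZ}\Sigma_Z^{-1}\Sigma_{Zi}$ be the residual variance of arm $i$ given $Z$.

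**Definition 2.** For $\eta\in(0,1]$, let $d(\eta)$ be the largest size of an independent set that can be ordered so that each arm has residual variance above $\eta^2$ given its predecessors. If this size is zero, set $d(\eta)=1$.

This parameter is an analogue of the eluder dimension (Russo & Van Roy, 2013).

Algorithm 2 selects control arms by Cholesky pivoting, subject to a cost threshold. As in the local search of Perrault et al. (2019), the threshold is set at the scale of the exploration bonus, so no multiplicative loss falls on the linear part. The logarithmic barrier is a standard exploration device; see Qin & Zhang (2026) for related exploration distributions in semi-bandits.

> **Algorithm 2** Design with control arms.
>
> **Input:** $\nu$, $T_\ell$, $\eta$, $d$.
> 1. Set $g=m+\sqrt{nd}+\eta\sqrt{nm}$, $\ \tau=\sqrt{2\log(nT_\ell)}$, and $\varepsilon=8\tau g/\sqrt{T_\ell}$.
> 2. Write $h_Z=\max\{\nu(A):Z\subset A\in\mathcal A\}$, with $\max\emptyset=-\infty$. Start from $Z=\emptyset$. While some $i$ has $v(i\mid Z)>\eta^2$ and $h_{Z\cup\{i\}}\ge h_Z-\varepsilon/d$, add it to $Z$. Abort if $|Z|>d$.
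> 3. Maximize $\nu^\top y+\frac\varepsilon n\sum_i\log y_i$ over $P$, to accuracy $\varepsilon/(10n)$, obtaining $y$. Do the same over the face of actions containing $Z$, summing only over arms that occur in this face, obtaining $y'$.
> 4. **Output** the equal mixture of decompositions of $y$ and $y'$ into at most $n+1$ actions each.

In each phase, we run Algorithm 2 with $\nu=\nu_\ell$ for all $d\in[m]$ and $\eta\in\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$. We keep the completed run with the smallest $g$.

**Theorem 3.** *On every matroid, these designs are computable in polynomial time, and with them Algorithm 1 satisfies*
$$R_T\le C\inf_{\eta\in(0,1]}\Big(m+\sqrt{n\,d(\eta)}+\eta\sqrt{nm}\Big)\sqrt{T\log(nT)}+Cmn^2\log T.$$
*If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma$, then for every $1\le k<n$ the infimum is at most*
$$C\Big(m+\sqrt{nk\log(2m)}+\sqrt{nm\lambda_{k+1}}\Big).$$

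The proof is in Appendix C. It needs no incoherence assumption on the eigenvectors.

## 5. Discussion

On a matroid, the structure of uncertainty helps when arms played together cancel each other's noise, and $\Gamma$ measures how much.

Our results have three limitations. The lower bound is asymptotic in $T$, and its logarithmic exponent is not optimized. For bases, rates below $\Gamma_0\sqrt T$ are not characterized. Finally, the efficient algorithm is not guaranteed to attain $\Gamma$: in the second case of Example 1, Theorem 3 gives no improvement over $\sqrt{nm}$. We leave open which covariances allow $\Gamma$ to be attained in polynomial time.

## A. Proofs of Lemma 1 and Theorem 1

Condition on the past at the start of phase $\ell$, and let $W=\sum_tM_{A_t}$, summed over this phase. Then
$$\delta_{\ell+1}=W^{-1}\sum_tM_{A_t}(X_t-\mu).$$
Since $M_A\Sigma M_A=M_A$, this vector is centered and sub-Gaussian with matrix $W^{-1}$. Its $i$-th coordinate has variance proxy
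$$(W^{-1})_{ii}\le\min\{1,\ \sigma_i(D_\ell)^2/T_\ell\}.\tag{5}$$

*Proof of Lemma 1.* Let $\varepsilon_\ell=G/\sqrt{T_\ell}$ and $a_\ell=\max_\pm\mathbb E\,h(\mu\pm3\delta_\ell)-h(\mu)$. Note that $a_1\le3m$. We have
$$\mu\pm3\delta_{\ell+1}=\tfrac34(\nu_\ell\pm4\delta_{\ell+1})+\tfrac14(\mu-3\delta_\ell),$$
and, by convexity,
$$\nu_\ell^\top y(D_\ell)\le h(\nu_\ell)\le\tfrac23h(\mu)+\tfrac13h(\mu+3\delta_\ell).$$
With (3), these give $a_{\ell+1}\le\frac12a_\ell+\frac34\varepsilon_\ell$. By induction, $a_\ell\le6m/T_\ell+4\varepsilon_\ell$.

Jensen's inequality and (3) give $\nu_\ell^\top y(D_\ell)\ge h(\nu_\ell)-\varepsilon_\ell$. For $\ell\ge2$, Jensen's inequality also gives $\mathbb E\,h(\nu_\ell)\ge h(\mu)$. Writing $\mu=\frac32\nu_\ell-\frac12(\mu+3\delta_\ell)$, we obtain
$$h(\mu)-\mathbb E\,\mu^\top y(D_\ell)\le\tfrac32\varepsilon_\ell+\tfrac12a_\ell.$$

Rounding and the extra plays add at most $3n^2$ rounds per phase, each of gap at most $2m$. So phase $\ell$ costs at most $C(G\sqrt{T_\ell}+mn^2)$, and this is trivially true for $\ell=1$. Summing over $\ell\le\lceil\log_2T\rceil$ proves the lemma. ∎

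*Proof of Theorem 1.* If $\xi$ is sub-Gaussian with proxy $s^2$ and $E$ is an event of probability $x$, then $\mathbb E[\xi\mathbf 1_E]\le s\,\iota(x)$. This follows by optimizing $\lambda>0$ in
$$e^{\lambda\mathbb E[\xi\mid E]}\le e^{\lambda^2s^2/2}/x.$$
Apply it to the event that arm $i$ belongs to the action attaining $h(\nu_\ell\pm4\delta_{\ell+1})$. The probabilities of these events form a point of $P$. By (5), condition (3) therefore holds as soon as the minimum of (4) is at most $G/\sqrt{T_\ell}$.

For $x\in P$, let $D_x$ attain the minimum in Definition 1. For the arms with $x_i<n^{-4}$, use (2) and $\sqrt{\Sigma_{ii}}\le\Gamma$. This yields
$$\sum_i\sigma_i(D_x)\,\iota(x_i)\le\sqrt{8\log n}\;\Gamma\,(1+1/n).$$

Fix a design $D^0$ with positive marginals, and restrict (4) to designs $(1-\alpha)D+\alpha D^0$. The objective is then continuous, convex in $D$ and concave in $x$, so we may exchange min and max. Answer each $x$ with $D=D_x$ and let $\alpha\to0$. The linear terms cancel, so the minimum of (4) is at most $17\,\Gamma\sqrt{\log(n)/T_\ell}$. Lemma 1 concludes. ∎

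## B. Proof of Theorem 2

When $\mathcal A=\mathcal I$, we add $m$ dummy elements of weight zero and pad each action to size $m$. The padded sets are the bases of a matroid. We use this convention in all exchange arguments, here and in Appendix C.

**Fact 1.** *The maximum-weight bases of a matroid are the bases of a matroid.*

**Fact 2** (Calinescu et al., 2007). *Let $R$ contain each element $i$ independently with probability $p_i$, where $p$ is dominated by a point of the base polytope. Then $\mathbb E\operatorname{rk}(R)\ge(1-1/e)\sum_ip_i$.*

**Fact 3** (Tropp, 2012). *Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$. Then $\mathbb P(\|Y\|\ge t)\le n2^{-t/B}$ for all $t\ge2e\|\mathbb EY\|$.*

Throughout, $L=C_0\log n$ for a sufficiently large universal constant $C_0$. We first prove, for both action sets, that
$$\max\Big\{\liminf_{T\to\infty}R_T^\star/\sqrt T,\ \Gamma_0\Big\}\ge\Gamma/L^{14}.\tag{6}$$

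### B.1 An Optimality Certificate

The next lemma is an optimality condition in the style of Kiefer & Wolfowitz (1960).

**Lemma 2.** *There exist $w\in\mathbb R^n$, a matrix $S\succ0$, and a point $x$ in the convex hull of $\mathcal F\triangleq\arg\max_{A\in\mathcal A}w(A)$ with the following property. Writing $\sigma_i=\sqrt{S_{ii}}$ and $\gamma=x^\top\sigma$, we have $\gamma\ge\Gamma/2$ and*
$$\sum_i\frac{x_i}{\sigma_i}(SM_AS)_{ii}\le\gamma+2\sigma(A)\qquad\forall A\in\mathcal F.$$

*Proof.* For fixed $x^\circ$, the function $y\mapsto\min\{x^{\circ\top}\sigma(D):y(D)=y\}$ is convex and lower semicontinuous. By Definition 1 and the Fenchel–Moreau theorem, there are $x^\circ\in P$ and $\nu\in\mathbb R^n$ such that
$$x^{\circ\top}\sigma(D)+\nu^\top(x^\circ-y(D))\ge3\Gamma/4\qquad\text{for all }D.$$

Let $D$ minimize $f(D)=h(\nu+\sigma(D))-\nu^\top y(D)$. Then $f(D)\ge3\Gamma/4$. Since $f(D)$ is finite, $y=y(D)$ is positive and $M_D\succ0$. Set $S=M_D^{-1}$ and $w=\nu+\sigma$.

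The derivative of $\sigma_i$ at $D$ towards the point mass at $A$ is $(\sigma_i^2-(SM_AS)_{ii})/(2\sigma_i)$. Near $D$, the function $f$ is a maximum of finitely many smooth convex functions, and the active ones are indexed by $\mathcal F$. By optimality, some convex combination of them has nonnegative derivative in every feasible direction. Let $x$ be the corresponding point. Then
$$\sum_i\frac{x_i}{\sigma_i}(SM_AS)_{ii}\le\gamma+2\nu^\top(y-\mathbf e_A)\qquad\forall A\in\mathcal A.\tag{7}$$

For $A\in\mathcal F$, we have $\nu^\top y\le w^\top y\le w(A)=\nu(A)+\sigma(A)$. This gives the stated inequality.

Finally, average (7) over a distribution with mean $x$. The left side is nonnegative, so $\nu^\top(x-y)\le\gamma/2$. Hence $3\Gamma/4\le f(D)=\gamma+\nu^\top(x-y)\le3\gamma/2$. ∎

Let $\operatorname{rk}(R)=\max_{A\in\mathcal F}|A\cap R|$, which is a matroid rank function by Fact 1. Fix $A_0\in\mathcal F$ with $\sigma(A_0)\le\gamma$.

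Define the unit vectors $z_i=S^{1/2}\mathbf e_i/\sigma_i$ and the matrices $Q_A=S^{1/2}M_AS^{1/2}$. Note that $(S^{1/2}u)_i=\sigma_i\langle z_i,u\rangle$. Lemma 2 and (1) become
$$\sum_ix_i\sigma_i\,z_i^\top Q_Az_i\le\gamma+2\sigma(A)\qquad(A\in\mathcal F),\tag{8}$$
$$u^\top Q_Au\ge\sigma_i^2\langle z_i,u\rangle^2/\Sigma_{ii}\qquad(i\in A).\tag{9}$$

### B.2 Reduction to One Scale

**Choosing the arms.** Average (8) over a distribution on $\mathcal F$ with mean $x$, and use (9). This gives $\sum_ix_i^2\sigma_i^3/\Sigma_{ii}\le3\gamma$. Since $\Sigma_{ii}\le\Gamma^2\le4\gamma^2$, every arm with $x_i\sigma_i\ge\gamma/(2n)$ satisfies
$$\gamma/(2n)\le\sigma_i\le48n^2\gamma,\qquad x_i\ge1/(96n^3).$$
These arms contribute at least $\gamma/2$ to $x^\top\sigma$, and they fall into $\mathcal O(\log^2n)$ dyadic classes. So there are a set $V_0$ and numbers $p\ge1/(96n^3)$ and $s>0$ such that
$$p\le x_i\le2p\ \text{ and }\ s\le\sigma_i\le2s\quad(i\in V_0),\qquad|V_0|\,ps\ge\gamma/L^2.$$

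**Choosing a spectral band.** The matrix $H=\sum_{i\in V_0}z_iz_i^\top$ has trace $|V_0|$ and rank at most $|V_0|$. Its eigenvalues below $1/2$ thus sum to at most $|V_0|/2$. Hence, for some $b\ge1/2$, those in $[b,2b)$ sum to at least $2|V_0|/L$. Let $\Pi$ be the projector on their eigenspaces.

Since $\sum_{i\in V_0}\|\Pi z_i\|^2\ge2|V_0|/L$, the set $V=\{i\in V_0:\|\Pi z_i\|^2\ge1/L\}$ has at least $|V_0|/L$ elements. Put $r=p|V|$, so that
$$\gamma\le L^3rs.\tag{10}$$
For $j\in V$, let $u_j=\Pi z_j/\|\Pi z_j\|^2$. Then
$$\langle z_j,u_j\rangle=1,\qquad\|u_j\|^2\le L,\qquad\sum_{j\in V}u_ju_j^\top\preceq2bL^2\,\Pi.\tag{11}$$

**Subsampling.** Let $J_0$ contain each $j\in V$ independently with probability $\pi$, to be chosen below. By (11) and Fact 3, with probability at least $1-e^{-L}$,
$$\sum_{j\in J_0}u_ju_j^\top\preceq L^3(1+\pi b)\,\Pi.\tag{12}$$

Assume (12). Let $J\subset J_0$, and let $A\in\mathcal F$ satisfy $A\subset A_0\cup J$. From $b\Pi\preceq H$ and (8), we get
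$$\operatorname{tr}(Q_A\Pi)\le\frac{\gamma+2\sigma(A)}{psb}.$$
Moreover, $\sigma(A)\le\gamma+2s|A\cap J|$. Together with (10), this gives
$$\sum_{j\in J}u_j^\top Q_Au_j\le\frac{L^3(1+\pi b)}{pb}\,\big(3L^3r+4|A\cap J|\big).\tag{13}$$

### B.3 The Case $pb\ge L^{-13}$

Take $\pi=p$. By Fact 2, $\mathbb E\operatorname{rk}(J_0)\ge r/2$. Since $ne^{-L}\le r/4$, some realization $J=J_0$ satisfies both (12) and $\operatorname{rk}(J)\ge r/4$.

In the matroid of $\mathcal F$, take a maximal independent subset $J'$ of $J$. Extend it by elements of $A_0$ to an action $A\in\mathcal F$, so that $A\cap J=J'$. By (9), (11) and (13),
$$\sum_{j\in J'}s^2/\Sigma_{jj}\le2L^{16}(12L^3+4)\,|J'|\le L^{20}|J'|.$$
Jensen's inequality for $t\mapsto t^{-1/2}$ and (10) now give
$$\Gamma_0\ge\sum_{j\in J'}\sqrt{\Sigma_{jj}}\ge\frac{s|J'|}{L^{10}}\ge\frac{\gamma}{4L^{13}}\ge\frac\Gamma{L^{14}}.$$
This proves (6) in this case.

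### B.4 The Case $pb<L^{-13}$

Take $\pi=1/(bL^5)$ and $q=p/\pi$, so that $p\le q<L^{-8}$.

**Choosing the targets.** We prune the sample, as in restricted invertibility arguments (Bourgain & Tzafriri, 1987). Let $J$ consist of those $i\in J_0$ for which
$$\sum_{j\in J_0\setminus\{i\}}\langle z_i,u_j\rangle^2\le L^{-2}.\tag{14}$$
If (12) fails, set $J=\emptyset$ instead. By (11), the sum in (14) has mean at most $2L^{-3}$. So each sampled arm violates (14) with conditional probability at most $2/L$.

Let $\xi_j$ be independent Bernoulli$(q)$ variables, and let $R=\{j\in J:\xi_j=1\}$. Before pruning, each arm of $V$ is selected independently with probability $\pi q=p$. By Fact 2,
$$\mathbb E\operatorname{rk}(R)\ge r/2-2r/L-ne^{-L}\ge r/3.$$
Also $\mathbb E\,q|J|\le r$. We can therefore fix a realization of $J$, of size $N$, such that $\mathbb E_\xi\operatorname{rk}(R)\ge(r+qN)/6$. Since $\operatorname{rk}(R)\le|R|$, it follows that
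$$\mathbb E_\xi\operatorname{rk}(R)\ge qN/6,\qquad qN\ge r/5.\tag{15}$$
In particular $J\ne\emptyset$, so (12) holds.

**The prior.** Let $w'=w-\mathbf e_{[n]\setminus(A_0\cup J)}$. Its maximizers form the set
$$\mathcal F'=\{A\in\mathcal F:A\subset A_0\cup J\}.$$
Choose $\kappa>0$ with $\kappa\|w'\|_\infty\le1/2$. Let $\beta_i=1/2$ for $i\in J$, and $\beta_i=L^3$ otherwise. Rewards are $\mathcal N(\mu,\Sigma)$, where
$$\mu=\kappa w'+\varepsilon\theta,\qquad\varepsilon=\frac1{L^9\sqrt T},\qquad\theta_i=\sigma_i\Big(\sum_{j\in J}(\xi_j-q)\langle z_i,u_j\rangle-\beta_i\Big).$$
The vector $\theta$ takes finitely many values, which do not depend on $T$. So for large $T$ we have $\mu\in[-1,1]^n$, and every action outside $\mathcal F'$ has gap at least some $\Delta_0>0$ independent of $T$.

Let $\mathcal E$ be the event that $\big|\sum_{j\in J\setminus\{i\}}(\xi_j-q)\langle z_i,u_j\rangle\big|$ is at most $1/8$ for all $i\in J$, and at most $L^3/2$ for all $i\notin J$. The squared coefficients sum to at most $L^{-2}$ in the first case, by (14), and to at most $2L^3$ in the second, by (12). Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le e^{-L}\le q/L$. On $\mathcal E$,
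$$\theta_i\in\begin{cases}[s/4,\ 2s]&i\in R,\\ [-\sigma_i,\ -s/4]&i\in J\setminus R,\\ [-2L^3\sigma_i,\ 0]&i\notin J.\end{cases}$$

**Two bounds on the gaps.** On $\mathcal E$ and for large $T$, every action $A$ satisfies
$$\frac{4\Delta(A)}{\varepsilon s}\ge\operatorname{rk}(R)-|A\cap R|,\tag{16}$$
$$\frac{4\Delta(A)}{\varepsilon s}\ge|A\cap J|-12|R|-40L^6qN.\tag{17}$$
For $A\notin\mathcal F'$, both hold because $\Delta(A)\ge\Delta_0$ and $\varepsilon\to0$. Now let $A\in\mathcal F'$.

If $|A\cap R|<\operatorname{rk}(R)$, some $j\in R\setminus A$ extends $A\cap R$ in the matroid of $\mathcal F$. The circuit of $A\cup\{j\}$ then contains an element outside $R$. Swapping that element for $j$ stays in $\mathcal F'$ and gains at least $\varepsilon s/4$. Iterating proves (16).

For (17), use $\Delta(A)\ge\varepsilon(\theta(A_0)-\theta(A))$. We have $\theta(A)\le3s|R|-\frac s4|A\cap J|$. By (10) and (15), $\theta(A_0)\ge-2L^3\gamma\ge-10L^6qNs$.

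**The agent misses the raised arms.** Suppose that some agent has Bayes regret at most $\varepsilon TqNs/100$. By (17),
$$\frac1T\sum_t\mathbb E|A_t\cap J|\le L^7qN.\tag{18}$$
For $A\in\mathcal F'$, (13) and (15) give
$$\sum_{j\in J}u_j^\top Q_Au_j\le30L^{11}N+8L^8|A\cap J|/q.$$
The agent plays outside $\mathcal F'$ only $\mathcal O(\sqrt T)$ times in expectation, because each such round costs at least $\Delta_0$. In those rounds, the sum on the left is bounded independently of $T$. Hence, for $T$ above a threshold that does not depend on the agent,
$$\frac1T\sum_t\sum_{j\in J}\mathbb E\,u_j^\top Q_{A_t}u_j\le L^{16}N.\tag{19}$$

Let $\mathbb P_j^a$ be the joint law of the history and of $(\xi_i)_{i\ne j}$, given $\xi_j=a$. Changing $\xi_j$ from 0 to 1 shifts $\mu$ by $\varepsilon S^{1/2}u_j$. By the chain rule, and since $1-q\ge1/2$,
$$\mathrm{KL}(\mathbb P_j^0\,\|\,\mathbb P_j^1)=\frac{\varepsilon^2}2\sum_t\mathbb E_j^0\,u_j^\top Q_{A_t}u_j\le\varepsilon^2\sum_t\mathbb E\,u_j^\top Q_{A_t}u_j.$$
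By (19), the average of these divergences over $j\in J$ is at most $L^{-2}$.

Let $f_j$ be the fraction of rounds in which arm $j$ is played. By (18), the average of $\mathbb E_j^0f_j$ is at most $2L^7q\le2/L$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_j^1f_j$ is then at most $3/L$. Therefore
$$\frac1T\sum_t\mathbb E|A_t\cap R|=q\sum_{j\in J}\mathbb E_j^1f_j\le\frac{3qN}L.$$

By (15), (16) and $\mathbb P(\mathcal E^c)\le q/L$, the Bayes regret is at least
$$\frac{\varepsilon sT}4\,qN\Big(\frac16-\frac4L\Big)>\frac{\varepsilon TqNs}{100},$$
which is a contradiction. So for all large $T$, by (10) and (15),
$$R_T^\star\ge\frac{\varepsilon TqNs}{100}\ge\frac{\gamma\sqrt T}{500L^{12}}\ge\frac{\Gamma\sqrt T}{L^{14}}.$$
This completes the proof of (6), and hence of Theorem 2 for $\mathcal A=\mathcal B$.

### B.5 Independent Sets

It remains to show that $\liminf R_T^\star/\sqrt T\ge\Gamma_0/9$ when $\mathcal A=\mathcal I$. Let $A$ attain $\Gamma_0$, and use the prior
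$$\mu\sim\mathcal N\big(-\tfrac12\mathbf e_{[n]\setminus A},\ \Sigma/T\big).$$
Reveal all of $X_1,\dots,X_T$ to the agent. The posterior mean $\hat\mu$ is Gaussian, with the same mean as $\mu$ and covariance $\Sigma/(2T)$.

In each round, $\mathbb E\,\mu(A_t)\le\sum_i\mathbb E\,\hat\mu_i^+$. Every subset of $A$ is an action, so $h(\mu)\ge\sum_{i\in A}\mu_i^+$. The Bayes regret is thus at least
$$\frac{1-2^{-1/2}}{\sqrt{2\pi}}\,\Gamma_0\sqrt T-o(1).$$
The event $\mu\notin[-1,1]^n$ contributes only $o(1)$, and the constant exceeds $1/9$. ∎

## C. Proof of Theorem 3

**Fact 4** (Brualdi, 1969; Greene, 1973). *Let $A$ and $B$ be bases.*

*(a) There is a bijection $\phi:A\setminus B\to B\setminus A$ such that $(B\setminus\{\phi(i)\})\cup\{i\}$ is a basis for each $i$.*

*(b) For each $X\subset B\setminus A$, there is $Y\subset A\setminus B$ such that $(A\setminus Y)\cup X$ and $(B\setminus X)\cup Y$ are bases.*

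Step 2 of Algorithm 2 uses the greedy algorithm and linear algebra. Steps 3 and 4 take polynomial time by the ellipsoid method (Grötschel et al., 1988).

Consider a completed run. Write $h=h(\nu)$ and $\rho_A=1+(h-\nu(A))/\varepsilon$. Since $|Z|\le d$, we have $h_Z\ge h-\varepsilon$. Call arm $i$ *predictable* if $v(i\mid Z)\le\eta^2$.

**Exploration.** The exact maximizer $y^\star$ in Step 3 satisfies
$$\frac\varepsilon n\sum_{i\in A}\frac1{y_i^\star}\le\varepsilon+\nu^\top y^\star-\nu(A)\qquad\forall A\in\mathcal A.$$
Put $t_i=y_i/y_i^\star$. The accuracy in Step 3 forces $\sum_i(t_i-1-\log t_i)\le1/10$, so each $t_i$ lies in $[1/2,2]$. The same reasoning applies to $y'$. Hence $\nu^\top y\ge h-2\varepsilon$ and $\nu^\top y'\ge h-3\varepsilon$. Moreover, for all actions $A$ and all actions $A'\supset Z$,
$$\sum_{i\in A}\frac1{y_i}\le2n\rho_A,\qquad\sum_{i\in A'}\frac1{y_i'}\le2n\Big(1+\frac{h_Z-\nu(A')}\varepsilon\Big).\tag{20}$$

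**Standard errors.** Let $D$ be the output design. By (2), $\sigma_i(D)\le\sqrt{2/y_i}$ for every arm.

Let $i$ be predictable, let $u_i=1$, and set $a=\Sigma_{iZ}\Sigma_Z^{-1}u_Z$. For $A\supset Z$, inequality (1) gives $u^\top M_Au\ge a^2$. If also $i\in A$, it gives $u^\top M_Au\ge(1-a)^2/\eta^2$. Since $|a|+|1-a|\ge1$, we get
$$\sigma_i(D)\le\sqrt2\,\Big(1+\eta/\sqrt{y_i'}\Big).\tag{21}$$

**Counting the remaining arms.** Fix an action $A$, and let $B\supset Z$ attain $h_Z$. Fact 4(b) with $X=Z\setminus A$ gives actions $A'\supset Z$ and $B'$ such that $|A\setminus A'|\le d$ and $\nu(A')+\nu(B')=\nu(A)+\nu(B)$. Hence
$$h_Z-\nu(A')\le h-\nu(A).$$
Fact 4(a), applied to $A'$ and $B$, gives
$$h_Z-\nu(A')\ge\sum_{i\in A'\setminus B}\big(h_Z-h_{Z\cup\{i\}}\big).$$
Every term is nonnegative. By the stopping rule, an unpredictable arm lies outside $B$ and has $h_Z-h_{Z\cup\{i\}}>\varepsilon/d$. So $A'$ contains at most $d(\rho_A-1)$ unpredictable arms.

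Thus all but $d\rho_A$ arms of $A$ are predictable and belong to $A'$. By (20), (21) and Cauchy–Schwarz,
$$\sum_{i\in A}\sigma_i(D)\le\sqrt2\,m+2\eta\sqrt{mn\rho_A}+2\rho_A\sqrt{nd}\le2g\rho_A.$$

**Regret.** By the choice of $\varepsilon$, the last display gives $h\big(\nu+4\tau\sigma(D)/\sqrt{T_\ell}\big)\le h+\varepsilon$. By (5),
$$\mathbb E\Big(\pm\delta_{\ell+1,i}-\tau\sigma_i(D)/\sqrt{T_\ell}\Big)^+\le e^{-\tau^2/2}=\frac1{nT_\ell}.$$
Therefore
$$\mathbb E\,h(\nu\pm4\delta_{\ell+1})\le h+\varepsilon+4/T_\ell\le\nu^\top y(D)+5\varepsilon.$$
This is (3) with $G=40\tau g\le Cg\sqrt{\log(nT)}$.

A run with $d\ge d(\eta)$ never aborts. Since $d(\cdot)$ is nonincreasing, rounding $\eta$ up to the grid increases $g$ by at most a constant factor. Lemma 1 gives the regret bound.

**The spectral bound.** Take $\eta^2=\min\{1,\max\{2\lambda_{k+1},1/m\}\}$. If $\eta=1$, then $d(\eta)=1$ and the claim follows. Otherwise, let $Z$ be a set of size $d>k$ as in Definition 2.

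The determinant of $\Sigma_Z$ is the product of the successive residual variances. Its top $k$ eigenvalues sum to at most $d$, and by interlacing the others are at most $\eta^2/2$. So
$$\eta^{2d}<\det\Sigma_Z\le(d/k)^k\,(\eta^2/2)^{d-k}.$$
This gives $2^{d/k-1}<md/k$, and hence $d(\eta)\le Ck\log(2m)$. ∎
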